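\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ps}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Px}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\Efp}{\mathcal{E}_{\mathrm{FP}}}
\newcommand{\Phat}{\widehat{\mathcal{P}}}
\newcommand{\Qhat}{\widehat{\mathcal{Q}}}
\newcommand{\psihat}{\widehat{\psi}}
\newcommand{\gammahat}{\widehat{\gamma}}
\newcommand{\rhat}{\widehat{r}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{OPT}}

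\title{Average Individual Fairness:\\ A Short Proof of Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Average individual fairness asks that all individuals have nearly the same error rate, where the rate is averaged over a distribution of classification problems. Kearns, Roth and Sharifi-Malvajerdi gave an oracle-efficient algorithm for learning under this constraint, and showed that its accuracy and fairness generalize simultaneously to new individuals and new problems. We give a short proof of their theorem, for the same algorithm. It uses one observation twice: a weighted sum of individual error rates can be optimized one problem at a time. The proof also improves the sample bounds. The required number of individuals no longer grows with the number of training problems, and the required number of problems is quadratic, rather than quartic, in the inverse approximation parameters.
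\end{abstract}

\section{Introduction}

A fairness constraint can bind on groups, as when error rates are equalized across protected populations \cite{HPS}, or on individuals \cite{DHPRZ}. Group constraints can be enforced from data, but say little about any one person. Individual constraints say more, but usually presuppose something hard to obtain, such as a similarity metric. Kearns, Roth and Sharifi-Malvajerdi \cite{KRS} found a middle course for settings in which each person faces many decisions. Individuals come from a distribution $\Px$ and classification problems from a distribution $\Q$. \emph{Average individual fairness} (AIF) equalizes, across individuals, the probability of being misclassified on a random problem.

Their algorithm \textbf{AIF-Learn} sees $n$ individuals and $m$ problems. It returns a mapping $\psihat$ from problems to randomized classifiers over a class of VC dimension $d$. In the notation of Section~\ref{sec:model}, their main result \cite[Theorem 3.6]{KRS} says that if
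\begin{equation}\label{eq:oldhyp}
n \ge \widetilde O\left(\frac{md+\log(1/\nu^2\delta)}{\alpha^2\beta^2}\right),
\qquad
m \ge \widetilde O\left(\frac{\log (n)\log(n/\delta)}{\nu^4\alpha^4}\right),
\end{equation}
then with probability at least $1-12\delta$ the output $(\psihat,\gammahat)$ satisfies
\begin{equation}\label{eq:oldconc}
\Ps_{x\sim\Px}\big(|\Er(x,\psihat)-\gammahat|>6\alpha\big)\le 2\beta,
\qquad
\err(\psihat;\Px)\le \opt(\alpha;\Px)+O(\nu)+O(\alpha\beta).
\end{equation}
Their proof starts from the two empirical distributions and follows the route $(\Phat,\Qhat)\to(\Px,\Qhat)\to(\Px,\Q)$. It establishes an approximate equilibrium of an empirical game, sparsifies the $m$ learned classifiers by sampling, and proves uniform convergence for $m$-tuples of sparse mixtures. It then lifts from $\Qhat$ to $\Q$ using an auxiliary sample, and checks that the optimal mapping remains feasible and accurate on the sampled problems.

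\subsection{Our Results}

We prove this theorem along the shorter route $(\Phat,\Q)\to(\Px,\Q)$, which needs none of the steps just listed. For any weights $c\in\R^n$ and any mapping $\psi$, linearity of expectation gives
\begin{equation}\label{eq:key}
\sum_{i=1}^n c_i\,\Er(x_i,\psi)
=\E_{f\sim\Q}\,\E_{h\sim\psi_f}\sum_{i=1}^n c_i\,\1[h(x_i)\ne f(x_i)].
\end{equation}
So the left side is optimized by choosing the best $h$ separately for each $f$. We use this twice.
\begin{enumerate}
\item \emph{New individuals.} Take the $c_i$ to be random signs. Then \eqref{eq:key} shows that the individual error rates of \emph{all} mappings have no more Rademacher complexity than the losses of a single classification problem. It is therefore irrelevant how $\psihat$ depends on the data.
\item \emph{New problems.} Take the $c_i$ to be the weights maintained by the algorithm. Then \eqref{eq:key} shows that the algorithm plays an exact best response under the \emph{true} distribution $\Q$, without knowing it. Sampling affects only the weight updates, where it contributes a martingale.
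\end{enumerate}
The result is Theorem~\ref{thm:main}. It has weaker hypotheses than \eqref{eq:oldhyp} and stronger conclusions than \eqref{eq:oldconc}. In particular, $md$ becomes $d$ and $\nu^4\alpha^4$ becomes $\nu^2\alpha^2$. The complete proof is in Appendix~\ref{app:proofs}. It quotes only Sauer's lemma and the Azuma--Hoeffding inequality with its bounded differences corollary. Appendix~\ref{app:fp} adapts it to the false positive version of the theorem. We neither use nor reprove the intermediate results of \cite{KRS} about $\Qhat$.

\subsection{Additional Related Work}

The model and the algorithm, including its use of a fresh batch of problems in each round, are due to \cite{KRS}, who build on the reduction of Agarwal et al.\ \cite{ABDLW}. We know of no earlier proof of the theorem other than theirs. Our tools are classical, and our contribution is to see that \eqref{eq:key} lets both of the following arguments run directly under $\Q$.

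The argument for individuals is the Rademacher proof of margin bounds for convex combinations of classifiers, due to Koltchinskii and Panchenko \cite{KP}; see also \cite{BM}. That proof replaced a sampling argument of Schapire et al.\ \cite{SFBL}, which the sparsification in \cite{KRS} resembles. Its closest use in fairness is by Rothblum and Yona \cite{RY}, who prove generalization of metric fairness through a Lipschitz surrogate. We include the textbook proofs \cite[Chapter 26]{SSBD} of symmetrization, contraction \cite{LT,MZ} and Massart's finite class bound.

The argument for problems is Freund and Schapire's analysis of multiplicative weights against best responses \cite{FS}, followed by the martingale step familiar from online-to-batch conversion \cite{CCG}. For similar treatments of games with sampled payoffs, see Cotter et al.\ \cite{Cotter} and Haghtalab, Jordan and Zhao \cite{HJZ}.

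\section{Model and Preliminaries}\label{sec:model}

Individuals are points of a set $\X$, taken to be the support of $\Px$. Problems are functions $f:\X\to\{0,1\}$. The training data are independent samples $X=(x_1,\dots,x_n)\sim\Px^n$ and $F=(f_1,\dots,f_m)\sim\Q^m$, with the problems observed through the labels $f_j(x_i)$. The hypothesis class $\Hs$ contains both constant classifiers and has finite VC dimension $d\ge1$. A \emph{mapping} $\psi$ assigns to each problem $f$ a distribution $\psi_f$ over $\Hs$. As usual, the functions and suprema that occur are assumed measurable.

\subsection{AIF: Average Individual Fairness}

\begin{definition}[Error Rates]
The individual and overall error rates of a mapping $\psi$ are
\[
\Er(x,\psi;\Q)=\E_{f\sim\Q}\,\E_{h\sim\psi_f}\1[h(x)\ne f(x)],
\qquad
\err(\psi;\Px)=\E_{x\sim\Px}\,\Er(x,\psi;\Q).
\]
We write $\Er(x,\psi)$ when the problem distribution is the true one.
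\end{definition}

\begin{definition}[AIF and OPT]
A mapping $\psi$ is \emph{$(\alpha,\beta)$-AIF} if $\Ps_{x\sim\Px}(|\Er(x,\psi)-\gamma|>\alpha)\le\beta$ for some $\gamma\ge0$. The benchmark $\opt(\alpha;\Px)$ is the infimum of $\err(\psi;\Px)$ over the \emph{feasible} pairs $(\psi,\gamma)$: those with $\gamma\in[0,1]$ and $|\Er(x,\psi)-\gamma|\le\alpha$ for every $x$ in the support of $\Px$.
\end{definition}

Classifying by a fair coin is feasible with $\gamma=1/2$, so $\opt$ is always at most $1/2$.

\subsection{Notations}

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $e_k$ is a standard basis vector. We write $\Phat$ for the uniform distribution on $X$. Thus $\err(\psi;\Phat)$ and $\opt(\alpha;\Phat)$ refer to the training individuals, but still to the true problem distribution. The \emph{oracle} is a fixed function that, given real weights $c_i$ and labeled points $(x_i,f(x_i))$, returns an $h\in\Hs$ minimizing $\sum_i c_i\1[h(x_i)\ne f(x_i)]$.

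\section{Learning subject to AIF}\label{sec:learning}

We first recall the algorithm and then state its guarantees.

\subsection{The Algorithm AIF-Learn}

The algorithm is a repeated game between an Auditor, who weights the fairness constraints, and a Learner, who responds to the weights. Index $\R^{2n+1}$ by $K=\{0\}\cup([n]\times\{+,-\})$. For any distribution $\Q'$ over problems, define the vector of violations $r(\psi,\gamma;\Q')$ by
\begin{equation}\label{eq:r}
r_0(\psi,\gamma;\Q')=0,
\qquad
r_{(i,\pm)}(\psi,\gamma;\Q')=\pm\big(\Er(x_i,\psi;\Q')-\gamma\big)-2\alpha .
\end{equation}
Given $\alpha,\nu\in(0,1]$, set
\[
B=\frac{1+2\nu}{\alpha},\qquad
T=\left\lceil\frac{16B^2(1+2\alpha)^2\log(2n+1)}{\nu^2}\right\rceil,\qquad
\eta=\frac{\nu}{4(1+2\alpha)^2B}.
\]
As in \cite{KRS}, $m$ is a positive multiple of $T$. Split $F$ at random into batches $F_1,\dots,F_T$ of size $m_0=m/T$, and let $\Qhat_t$ be uniform on $F_t$. Start from $\theta^1=0\in\R^K$. For $t=1,\dots,T$:
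\begin{enumerate}
\item The Auditor sets $\lambda^t_k=B\exp(\theta^t_k)/\sum_{l\in K}\exp(\theta^t_l)$ and $w^t_i=\lambda^t_{(i,+)}-\lambda^t_{(i,-)}$.
\item The Learner sets $\gamma^t=\1[\sum_i w^t_i>0]$, and lets $\psi^t$ map each problem $f$ to the oracle's answer for $f$ with weights $c_i=1/n+w^t_i$.
\item The Auditor computes $\rhat^{\,t}=r(\psi^t,\gamma^t;\Qhat_t)$ and sets $\theta^{t+1}=\theta^t+\eta\,\rhat^{\,t}$.
\end{enumerate}
The output is the mixture $\psihat=\frac1T\sum_t\psi^t$ together with $\gammahat=\frac1T\sum_t\gamma^t$. This is the pair output by \textbf{AIF-Learn} in \cite{KRS}; our coordinate $0$ is the constant $1$ in their normalization of $\lambda$. The mapping is stored through the weights $w^t$, and evaluating it on a problem takes $T$ oracle calls.

\subsection{Generalization Theorems}

Throughout, $\beta,\delta\in(0,1]$. The first theorem holds for all mappings at once and does not involve the algorithm.

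\begin{theorem}[Generalization over $\Px$]\label{thm:P}
Let $\phi:[0,1]\to\R$ be $1$-Lipschitz. With probability at least $1-\delta$ over $X$, every mapping $\psi$ satisfies
\[
\E_{x\sim\Px}\,\phi(\Er(x,\psi))-\frac1n\sum_{i=1}^n\phi(\Er(x_i,\psi))
\le\sqrt{\frac{16d\log(n+1)+\log(1/\delta)}{n}} .
\]
\end{theorem}

The second theorem analyzes the algorithm on fixed individuals and does not involve the VC dimension.

\begin{theorem}[Generalization over $\Q$]\label{thm:Q}
Fix $X$ and suppose $m\ge 8B^2\log((2n+1)/\delta)/\nu^2$. With probability at least $1-\delta$ over the batches,
\[
\max_{i\in[n]}|\Er(x_i,\psihat)-\gammahat|\le3\alpha,
\qquad
\err(\psihat;\Phat)\le\opt(2\alpha;\Phat)+\nu .
\]
\end{theorem}

Both statements concern the true $\Q$, so they combine directly. A linear $\phi$ transfers accuracy, and a hinge-shaped $\phi$ transfers fairness.

\begin{theorem}[Simultaneous Generalization over $\Px$ and $\Q$]\label{thm:main}
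Suppose
\[
n\ge\frac{16d\log(n+1)+\log((T+3)/\delta)}{\alpha^2\beta^2},
\qquad
m\ge\frac{72\log((2n+1)/\delta)}{\nu^2\alpha^2}.
\]
With probability at least $1-2\delta$, the output of \textbf{AIF-Learn} satisfies
\[
\Ps_{x\sim\Px}\big(|\Er(x,\psihat)-\gammahat|>4\alpha\big)\le\beta,
\qquad
\err(\psihat;\Px)\le\opt(2\alpha;\Px)+\nu+2\alpha\beta .
\]
\end{theorem}

\begin{remark}\label{rem:full}
Theorem~\ref{thm:main} contains \cite[Theorem 3.6]{KRS}. Since $m\ge T\ge16\log(2n+1)$ and $d\ge1$, each of $16d\log(n+1)$ and $\log(T+3)$ is at most $md$. Our condition on $n$ thus holds once $n\ge(2md+\log(1/\delta))/(\alpha\beta)^2$, and \eqref{eq:oldhyp} implies both of our hypotheses. Our conclusions imply \eqref{eq:oldconc} because $\opt(2\alpha;\Px)\le\opt(\alpha;\Px)$.
\end{remark}

\appendix
\section*{Appendix}

\section{Proofs of Section~\ref{sec:learning}}\label{app:proofs}

\subsection{Preliminary Tools}

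\begin{theorem}[Azuma--Hoeffding and Bounded Differences; see \cite{McD}]\label{thm:azuma}
For $s>0$, we have $\Ps(G-\E G>s)\le\exp(-2Ns^2/c^2)$ in each of the following cases.
\begin{enumerate}
\item[(a)] $G$ is the average of $N$ martingale differences, each lying in an interval of length $c$ determined by the past.
\item[(b)] $G$ is a function of $N$ independent variables, and changing any one of them changes $G$ by at most $c/N$.
\end{enumerate}
\end{theorem}

\begin{lemma}[Sauer's Lemma \cite{Sauer}]\label{lem:sauer}
A class of VC dimension $d$ induces at most $(n+1)^d$ labelings of any $n$ points.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:P}: Generalization over $\Px$}

\begin{proof}
Let $G(X)$ be the supremum over $\psi$ of the left side of the claimed inequality, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. We claim that
\begin{align}
\frac n2\,\E\, G
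&\le \E_{X,\sigma}\sup_\psi\sum_i\sigma_i\,\phi(\Er(x_i,\psi)) \label{eq:sym}\\
&\le \E_{X,\sigma}\sup_\psi\sum_i\sigma_i\,\Er(x_i,\psi) \label{eq:con}\\
&\le \E_{X,f}\,\E_\sigma\max_{h\in\Hs}\sum_i\sigma_i\,\1[h(x_i)\ne f(x_i)] \label{eq:one}\\
&\le \sqrt{2nd\log(n+1)}. \label{eq:mas}
\end{align}
Step \eqref{eq:one} is identity \eqref{eq:key} with $c=\sigma$, after bounding the average over $h\sim\psi_f$ by the maximum. The other three steps are standard, and we verify them in turn.

For \eqref{eq:sym}, let $X'$ be an independent copy of $X$. By Jensen's inequality,
\[
n\,\E\, G\le\E\sup_\psi\sum_i\big[\phi(\Er(x_i',\psi))-\phi(\Er(x_i,\psi))\big].
\]
Swapping $x_i$ with $x_i'$ preserves the distribution, so we may multiply the $i$th term by $\sigma_i$. Splitting the supremum in two gives \eqref{eq:sym}.

For \eqref{eq:con}, remove $\phi$ from one term at a time. Fix $X$ and all signs except $\sigma_i$. Write $u_\psi=\Er(x_i,\psi)$, and let $A_\psi$ be the sum of the other terms. Then
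\begin{align*}
2\,\E_{\sigma_i}\sup_\psi\,[A_\psi+\sigma_i\phi(u_\psi)]
&=\sup_{\psi,\psi'}\,[A_\psi+A_{\psi'}+\phi(u_\psi)-\phi(u_{\psi'})]\\
&\le\sup_{\psi,\psi'}\,[A_\psi+A_{\psi'}+|u_\psi-u_{\psi'}|]
=2\,\E_{\sigma_i}\sup_\psi\,[A_\psi+\sigma_iu_\psi],
\end{align*}
where the symmetry between $\psi$ and $\psi'$ lets us drop the absolute value.

For \eqref{eq:mas}, fix $X$ and $f$. By Lemma~\ref{lem:sauer}, the maximum is over at most $N=(n+1)^d$ vectors $v\in\{0,1\}^n$. Jensen's inequality and $\cosh s\le e^{s^2/2}$ give
\[
\E\max_v\sigma\cdot v\le\frac1s\log\sum_v\E\, e^{s\,\sigma\cdot v}\le\frac{\log N}{s}+\frac{sn}{2},
\]
and we take $s=\sqrt{2\log (N)/n}$.

Finally, changing one $x_i$ changes $G$ by at most $1/n$. By Theorem~\ref{thm:azuma}(b), with probability at least $1-\delta$,
\[
G\le\sqrt{\frac{8d\log(n+1)}{n}}+\sqrt{\frac{\log(1/\delta)}{2n}}
\le\sqrt{\frac{16d\log(n+1)+\log(1/\delta)}{n}}. \qedhere
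\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:Q}: Generalization over $\Q$}

\begin{proof}
Let $r^t=r(\psi^t,\gamma^t;\Q)$ be the vector of true violations in round $t$. We prove three inequalities and add them.

\emph{The Learner.} Up to a term that does not depend on $(\psi,\gamma)$, the Lagrangian $\err(\psi;\Phat)+\lambda^t\cdot r(\psi,\gamma;\Q)$ equals
\[
\sum_i\Big(\frac1n+w^t_i\Big)\Er(x_i,\psi)-\gamma\sum_iw^t_i .
\]
By \eqref{eq:key}, the pair $(\psi^t,\gamma^t)$ minimizes it over all mappings and all $\gamma\in[0,1]$. Every pair feasible for $\opt(2\alpha;\Phat)$ has $r(\psi,\gamma;\Q)\le0$, and $\lambda^t\ge0$. So the minimum is at most $\opt(2\alpha;\Phat)$, and
\begin{equation}\label{eq:learner}
\frac1T\sum_t\big[\err(\psi^t;\Phat)+\lambda^t\cdot r^t\big]\le\opt(2\alpha;\Phat).
\end{equation}

\emph{The Auditor.} Let $Z_t=\sum_{k\in K}\exp(\theta^t_k)$. We have $|\eta\,\rhat^{\,t}_k|\le\eta(1+2\alpha)\le1$, and $e^u\le1+u+u^2$ for $|u|\le1$. Hence
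\[
\log\frac{Z_{t+1}}{Z_t}=\log\sum_k\frac{\lambda^t_k}{B}\exp(\eta\,\rhat^{\,t}_k)
\le\frac\eta B\,\lambda^t\cdot\rhat^{\,t}+\eta^2(1+2\alpha)^2 .
\]
Sum over $t$, using $Z_1=2n+1$ and $\log Z_{T+1}\ge\theta^{T+1}_k=\eta\sum_t\rhat^{\,t}_k$. For every $k\in K$, this gives
\begin{equation}\label{eq:auditor}
\frac1T\sum_t(Be_k-\lambda^t)\cdot\rhat^{\,t}
\le\frac{B\log(2n+1)}{\eta T}+\eta B(1+2\alpha)^2\le\frac\nu2 .
\end{equation}

\emph{The sampling error.} Reveal the $m$ problems one by one, in batch order. They are independent draws from $\Q$, and $(\lambda^t,\psi^t,\gamma^t)$ is determined before $F_t$ is revealed. Fix $k$, and associate with each $f\in F_t$ the variable
\[
(Be_k-\lambda^t)\cdot\big(r^t-r(\psi^t,\gamma^t;f)\big),
\]
where $f$ stands for the point mass at $f$. Given the past, this variable has mean zero. It lies in an interval of length $2B$, because $\|Be_k-\lambda^t\|_1\le2B$ and each coordinate of $r(\psi^t,\gamma^t;f)$ varies with $f$ by at most $1$. By Theorem~\ref{thm:azuma}(a), the average of these $m$ variables satisfies
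\begin{equation}\label{eq:noise}
\frac1T\sum_t(Be_k-\lambda^t)\cdot(r^t-\rhat^{\,t})\le\frac\nu2,
\end{equation}
except with probability at most $\exp(-m\nu^2/(8B^2))\le\delta/(2n+1)$. So with probability at least $1-\delta$, \eqref{eq:noise} holds for all $k\in K$.

Add \eqref{eq:learner}, \eqref{eq:auditor} and \eqref{eq:noise}. Since $\err$ and $r$ are affine in $(\psi,\gamma)$,
\[
\err(\psihat;\Phat)+B\,r_k(\psihat,\gammahat;\Q)\le\opt(2\alpha;\Phat)+\nu
\qquad\text{for all }k\in K.
\]
The case $k=0$ is the accuracy claim. The cases $k=(i,\pm)$ give $|\Er(x_i,\psihat)-\gammahat|-2\alpha\le(1+\nu)/B\le\alpha$, which is the fairness claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Simultaneous Generalization over $\Px$ and $\Q$}\label{app:main}

\begin{proof}
Theorem~\ref{thm:Q} applies because $B\le3/\alpha$. Also apply Theorem~\ref{thm:P}, with $\delta/(T+3)$ in place of $\delta$, to each of the $T+3$ functions
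\[
u,\qquad -u,\qquad \phi_\gamma(u)=\max\{|u-\gamma|-3\alpha,\,0\}\quad\text{for }\gamma\in\{0,1/T,\dots,1\}.
\]
With probability at least $1-2\delta$ all of these conclusions hold. By the assumption on $n$, the right side in Theorem~\ref{thm:P} is at most $\alpha\beta$.

The value $\gammahat$ is one of the listed $\gamma$, and $\phi_{\gammahat}(\Er(x_i,\psihat))=0$ for every $i$ by Theorem~\ref{thm:Q}. Markov's inequality now gives
\[
\Ps_{x\sim\Px}\big(|\Er(x,\psihat)-\gammahat|>4\alpha\big)
\le\frac1\alpha\,\E_{x\sim\Px}\,\phi_{\gammahat}(\Er(x,\psihat))\le\beta .
\]
Any pair $(\psi,\gamma)$ feasible for $\opt(2\alpha;\Px)$ is feasible for $\opt(2\alpha;\Phat)$, so
\[
\err(\psihat;\Px)\le\err(\psihat;\Phat)+\alpha\beta
\le\err(\psi;\Phat)+\nu+\alpha\beta
\le\err(\psi;\Px)+\nu+2\alpha\beta .
\]
Take the infimum over such pairs.
\end{proof}

\section{Learning subject to False Positive AIF}\label{app:fp}

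The same proof gives the false positive version \cite[Theorem A.7]{KRS}. Let $\rho_x=\Ps_{f\sim\Q}(f(x)=0)$, and suppose $\rho=\inf_x\rho_x>0$. With the convention $0/0=0$, define
\[
\Efp(x,\psi;\Q')=\frac{\Ps_{f\sim\Q',\,h\sim\psi_f}\big(h(x)=1,\ f(x)=0\big)}{\Ps_{f\sim\Q'}\big(f(x)=0\big)}\in[0,1].
\]
Let $\opt_{\mathrm{FP}}$ be the benchmark with $\Efp$ in place of $\Er$ in the constraints.

The algorithm \textbf{FPAIF-Learn} of \cite{KRS} is given estimates $\widetilde\rho_i$, independent of $F$, with $|\widetilde\rho_i-\rho_{x_i}|\le\sqrt{\log(n)/(2m_0)}$. It differs from \textbf{AIF-Learn} in two ways. It uses $\Efp$ in \eqref{eq:r}, and $\psi^t$ maps $f$ to the oracle's minimizer of
\[
\sum_i\Big(\frac1n\1[h(x_i)\ne f(x_i)]+\frac{w^t_i}{\widetilde\rho_i}\1[h(x_i)=1,\ f(x_i)=0]\Big).
\]

\begin{theorem}[Simultaneous Generalization for False Positive Rates]
Suppose
\[
n\ge\frac{16\rho^{-2}d\log(n+1)+\log((T+3)/\delta)}{\alpha^2\beta^2},
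\qquad
m_0\ge\frac{128B^2\log(4nT/\delta)}{\rho^2\nu^2}.
\]
With probability at least $1-2\delta$, the output of \textbf{FPAIF-Learn} satisfies
\[
\Ps_{x\sim\Px}\big(|\Efp(x,\psihat;\Q)-\gammahat|>4\alpha\big)\le\beta,
\qquad
\err(\psihat;\Px)\le\opt_{\mathrm{FP}}(2\alpha;\Px)+\nu+2\alpha\beta .
\]
\end{theorem}

The condition on $m=Tm_0$ has the order required in \cite{KRS}, namely the bound in \eqref{eq:oldhyp} divided by $\rho^2$. It forces $m\ge T/\rho^2$, so the condition on $n$ follows from \eqref{eq:oldhyp} as in Remark~\ref{rem:full}.

\begin{proof}
Theorem~\ref{thm:P} holds for $\Efp$ with $d/\rho^2$ in place of $d$. Indeed, the vectors in \eqref{eq:one} now have entries $\1[h(x_i)=1,f(x_i)=0]/\rho_{x_i}\in[0,1/\rho]$. This multiplies the bound \eqref{eq:mas} by $1/\rho$ and changes nothing else.

Next we revisit the three inequalities behind Theorem~\ref{thm:Q}. Put $s=\rho\nu/(16B)$, so that $2m_0s^2\ge\log(4nT/\delta)$ and $|\widetilde\rho_i-\rho_{x_i}|\le s\le\rho/2$.

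The Learner exactly minimizes the function obtained from the Lagrangian by multiplying each term $w^t_i\,\Efp(x_i,\psi;\Q)$ by $\rho_{x_i}/\widetilde\rho_i$. These factors are within $2s/\rho$ of $1$, and $\|w^t\|_1\le B$, so the two functions differ by at most $2Bs/\rho=\nu/8$ everywhere. Hence \eqref{eq:learner} holds with $\nu/4$ added on the right. Inequality \eqref{eq:auditor} is unchanged.

For \eqref{eq:noise}, let $\widehat a\le\widehat b$ be the numerator and denominator of $\Efp(x_i,\psi^t;\Qhat_t)$, and let $a,b$ be those of $\Efp(x_i,\psi^t;\Q)$. Given the earlier batches, $\widehat a$ and $\widehat b$ are each averages of $m_0$ independent indicators, with means $a$ and $b$. By Theorem~\ref{thm:azuma}(a), both are within $s$ of their means for all $i$ and $t$, except with probability at most $4nT\exp(-2m_0s^2)\le\delta$. In that case $\widehat b>0$ and
\[
\Big|\frac{\widehat a}{\widehat b}-\frac ab\Big|
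\le\frac{|\widehat a-a|+(\widehat a/\widehat b)\,|\widehat b-b|}{b}\le\frac{2s}{\rho},
\]
so \eqref{eq:noise} holds with right side $4Bs/\rho=\nu/4$.

The three error terms again sum to $\nu$, which gives the conclusions of Theorem~\ref{thm:Q} for $\Efp$ and $\opt_{\mathrm{FP}}$. Finish as in Section~\ref{app:main}, applying $\pm u$ to $\Er$ and the functions $\phi_\gamma$ to $\Efp$.
\end{proof}

\end{document}
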